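# What Convex Decisions Cost Beyond Their Optimality Field: A Dimension-Free Reduction to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual stochastic optimization, the outcome distribution enters the optimality conditions through its *optimality field*, the conditional mean of the realized cost gradient. Every observation labels this field, but the existing bound from field error to regret deteriorates with the decision dimension. We remove this loss for all convex problems with bounded decisions and bounded fields. Suppose a regression method learns the field to mean squared error $\delta(n)$ from $n$ i.i.d. observations under every distribution of probe decisions. We turn it into a decision rule with regret $O(\sqrt{\bar\delta(n)})$, or $O(\bar\delta(n))$ under strong convexity, without smoothness or dependence on dimension. The explicit transform $\bar\delta$ preserves every rate $n^{-\beta}$ with $0<\beta<1$ and maps $1/n$ to $(\log n)^2/n$. For equicontinuous fields on a full-dimensional domain, we prove a converse: learning to decide in all strongly convex downstream problems is at least as hard as learning the field. Finally, suppose each outcome is seen only through gradients at probes chosen beforehand. Then $\bar\delta$ is the exact worst-case rate, up to universal constants, for every learning curve no faster than $1/n$, and the squared logarithm is statistically unavoidable.

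## 1 Introduction

Decision-Focused Learning (DFL) judges a learned model by the cost of acting on it (Donti et al., 2017; Elmachtoub & Grigas, 2022). For linear costs, its relation to prediction is well understood. The conditional mean determines the decision, and a bound on its regression error gives a bound on regret (Ho-Nguyen & Kılınç-Karzan, 2022; Hu et al., 2022). Any regression method therefore comes with a decision guarantee.

For nonlinear costs, Anonymous (2026) proposes the optimality field as the replacement for the mean. One outcome gives an unbiased label for this field at every decision, and their method, Functional-DFL, fits those labels at fixed probes. Their general regret bound, however, requires strong convexity, a Lipschitz field error, and probe mass near every possible decision. With probes spread over a $d$-dimensional set, it converts squared field error $\delta$ into regret of order $\delta^{2/(d+2)}$. The authors describe the bound as qualitative for their ten-dimensional task. Whether decisions can be learned as fast as their field remained unanswered.

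Moving the probes does not immediately settle the question. A subgradient method takes about $\varepsilon^{-2}$ steps to reach regret $\varepsilon$. Fitting the field to accuracy $\varepsilon$ at each step costs about $\varepsilon^{-2}$ fresh observations even in a parametric model, so the resulting regret is $n^{-1/4}$.

We show that the answer is yes, up to a factor that we identify. Our method fits the field crudely at recent decisions and accurately on long blocks of older ones. Each observation supervises one block at every time scale. A slightly larger step size for nearby times lets the iteration absorb the fitting errors, even if they are biased and dependent.

Our contributions concern convex problems with bounded decisions and fields.

1. **Field error controls regret in every dimension.** We prove a deterministic regret inequality in terms of field errors at past decisions (Theorem 1). It turns any method that learns the field under all probe distributions into a decision learner (Theorem 2).
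2. **The field is necessary.** For equicontinuous fields on a full-dimensional domain, a model admits regret $O(n^{-\beta})$ uniformly over strongly convex downstream problems exactly when it admits field error $O(n^{-\beta})$. Here $0<\beta<1$, and regret is normalized by the convexity modulus (Theorem 5).
3. **The exact price under probe access.** When outcomes are seen through gradients at probes chosen beforehand, our bounds are optimal in the worst case among all learners, for every learning curve no faster than $1/n$ (Theorem 6).

## 2 Related Work

**Decision-Focused Learning.** Regret transfer for linear objectives is studied by Ho-Nguyen & Kılınç-Karzan (2022), Liu & Grigas (2021), and Hu et al. (2022). Work on nonlinear objectives analyzes particular estimators, including local averaging, integrated estimation, and regression of the expected cost (Bertsimas & Kallus, 2020; Qi et al., 2026; Kong et al., 2025). We take the field, its error measure, and the use of one outcome at several probes from Anonymous (2026).

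**Reductions to Regression.** Regressing on gradients is the principle of boosting (Friedman, 2001), and fitting on a learner's own past iterates recalls Ross et al. (2011). Contextual bandits reduce to offline regression at a price depending on the number of actions or on an exploration coefficient (Simchi-Levi & Xu, 2022; Qin & Zhang, 2026).

**Optimization with Costly Accuracy.** Randomized multilevel estimators combine many coarse gradients with a few accurate ones (Asi et al., 2021; Hu et al., 2021). Closest to our rates, Paing & Jacot (2026) show that smooth convex optimization costs no more than one accurate gradient when accuracy $\varepsilon$ costs $\varepsilon^{-\gamma}$ with $\gamma>2$. This corresponds to $\beta<1$ here. The balance between coarse and fine estimates comes from this literature, and running its estimators in the space of policies would give another route to upper bounds in expectation. To our knowledge, the deterministic inequality, the equivalence between fields and decisions, and the matching statistical lower bound are new.

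Our blocks follow the dyadic decompositions used in fast summation and private counting (Greengard & Rokhlin, 1987; Dwork et al., 2010). The lower bound builds on the chain of Nemirovski (1994) and on encoding information in auxiliary gradient coordinates, as in Schliserman et al. (2025).

## 3 Learning Fields and Learning Decisions

### 3.1 Problem Setting

A context $X$ and an outcome $Y$ have joint law $P$ in a model $\mathcal P$. Decisions lie in a compact convex set $\Omega\subset\mathbb R^d$ of diameter $\Delta$. The cost $\phi(y,\cdot)$ is convex, with subgradient $\psi(y,\cdot)$. The optimality field is

$$\Phi_P(x,z)=\mathbb E[\psi(Y,z)\mid X=x],$$

and we assume $\|\Phi_P\|\le G$.

A *downstream problem* is a known closed proper convex function $r(x,\cdot)$ with domain in $\Omega$. Infinite values encode constraints. The objective and the regret of a policy $\hat z$ are

$$F_P(x,z)=r(x,z)+\mathbb E[\phi(Y,z)\mid X=x],\qquad R_P(\hat z)=\mathbb E\Big[F_P(X,\hat z(X))-\min_zF_P(X,z)\Big].\tag{1}$$

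We allow $r$ and the policy to depend on observed side data. These have a known law given $X$ and are conditionally independent of $Y$. We suppress them in the notation. Costs are integrable, and learners and selections are jointly measurable in their inputs.

Observations are i.i.d., and we distinguish two ways of seeing them. Under **outcome access**, the learner receives the pairs $(X_i,Y_i)$. Under **probe access**, it sees $X_i$, chooses at most $K$ probes $T\in\Omega$, and receives $\psi(Y_i,T)$ for those probes. It cannot return to $Y_i$ later.

### 3.2 Field Learners

A *probe law* $\kappa(\cdot\mid x)$ is a distribution on $\Omega$ for each context. The error of a fitted field is

$$D_\kappa^2(\widehat\Phi,P)=\mathbb E_{X,\;T\sim\kappa(\cdot\mid X)}\|\widehat\Phi(X,T)-\Phi_P(X,T)\|^2.\tag{2}$$

A *field learner* takes $\kappa$ and $k$ observations and returns $\widehat\Phi$. It has *learning curve* $\delta$ if

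$$\mathbb E\,D_\kappa^2(\widehat\Phi,P)\le\delta(k)\qquad\text{for all }\kappa,\ P\in\mathcal P,\ k\ge1.$$

We take $\delta$ positive and nonincreasing. Under probe access, a field learner uses one probe per observation, placed wherever it chooses. Its output need not be continuous or monotone. The curve need not tend to zero, so misspecification is allowed.

For $n\ge2$ and $J=\lfloor\log_2n\rfloor$, define

$$\bar\delta(n)=\frac1n\Big(G+\sum_{j=0}^{J-1}\sqrt{2^j\,\delta(2^j)}\Big)^2.\tag{3}$$

Summing the series gives the following cases, where $V\ge G^2$.

| Learning curve $\delta(k)$ | Transformed curve $\bar\delta(n)$ |
|---|---|
| $\alpha^2+Vk^{-\beta}$, with $0<\beta<1$ | $\Theta_\beta(\alpha^2+Vn^{-\beta})$ |
| $\alpha^2+V/k$ | $\Theta(\alpha^2+V(\log n)^2/n)$ |

## 4 Regret through Field Errors at Past Decisions

In this section we fix a context and write $F$, $r$, and $\Phi$ for the corresponding functions of the decision.

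### 4.1 Multiscale Field Matching

Let $N=2^J$ with $J\ge1$, and number the steps $0,\dots,N-1$. The *level-$j$ blocks*, for $0\le j<J$, are the intervals

$$\{i2^j,\dots,(i+1)2^j-1\},\qquad 0\le i<N/2^j.$$

Let $\mathcal B_j$ contain those followed by at least two more blocks of that level. Each $B\in\mathcal B_j$ has a fitted field $\widehat\Phi_B$.

For $s\le t-2$, let $B(s,t)$ be the largest block containing $s$ such that a whole block of the same level lies between it and $t$. At step $t$, we estimate the field at earlier decisions by

$$\hat g_{s,t}=\widehat\Phi_{B(s,t)}(z_s)\quad(s\le t-2),\qquad \hat g_{t-1,t}=0.$$

Choose $\eta>0$ and positive weights $q_0,\dots,q_{J-1}$ summing to one. The step size between two times is

$$w(s,t)=\eta\Big(1+\sum_{j=0}^{J-1}q_j\,\mathbf 1\{s\text{ and }t\text{ share a level-}j\text{ block}\}\Big).$$

Starting from $z_{\rm in}\in\Omega$, compute

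$$\begin{aligned}
\tilde z_t&=z_{\rm in}-\sum_{s<t}w(s,t)(\hat g_{s,t}+h_s),\\
z_t&=\arg\min_z\Big\{r(z)+\frac{\|z-\tilde z_t\|^2}{4\eta}\Big\},\qquad h_t=\frac{\tilde z_t-z_t}{2\eta}.
\end{aligned}\tag{4}$$

Every $z_t$ is feasible and $h_t\in\partial r(z_t)$. The output is the average of the $z_t$.

### 4.2 A Deterministic Regret Inequality

Define the error of a fit on its own block of decisions by

$$D_B^2=\frac1{|B|}\sum_{s\in B}\|\widehat\Phi_B(z_s)-\Phi(z_s)\|^2.$$

**Theorem 1 (Field error controls regret).** *For arbitrary fitted fields and every feasible $u$, the iterates in Eq. 4 satisfy*

$$\frac1N\sum_tF(z_t)-F(u)\le\frac{\|z_{\rm in}-u\|^2}{2\eta N}+\frac{4\eta}N\sum_t\|\Phi(z_t)\|^2+\frac{8\eta}N\sum_{j=0}^{J-1}\frac{4^j}{q_j}\sum_{B\in\mathcal B_j}D_B^2.\tag{5}$$

The mechanism is a cancellation. Let $A_B$ be the sum of the true subgradients of $F$ over a block $B$. The extra step size within blocks contributes a negative term $-\eta q_j\|A_B\|^2/2$ for every level-$j$ block. A fitting error acts on the later iterates only through such block sums, so these negative terms absorb it. Appendix A.1 gives the proof.

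Because Eq. 5 holds for each context and each realization of the data, it also transfers pointwise and high-probability bounds on the field errors.

## 5 Decisions at the Rate of the Field

### 5.1 From Fields to Decisions

Run Eq. 4 for all contexts, so that each $z_t$ is a policy, and assign one observation to each step. For a block $B$, let $\kappa_B(\cdot\mid x)$ be the law of $z_s(x)$ with $s$ uniform in $B$. Obtain $\widehat\Phi_B$ by calling the field learner on $\kappa_B$, using the observations of the *next* block of the same level.

These observations are independent of $\kappa_B$. The gap in the definition of $B(s,t)$ ensures that each fit is complete before it is needed.

**Theorem 2 (Dimension-free reduction).** *Suppose a field learner has learning curve $\delta$. For every downstream problem and $n\ge2$, multiscale field matching uses at most $n$ observations and returns a policy satisfying*

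$$\mathbb E\,R_P(\hat z)\le6\Delta\sqrt{\bar\delta(n)}\qquad\text{for all }P\in\mathcal P.$$

*If every $F_P(x,\cdot)$ is $m$-strongly convex, a restarted version satisfies*

$$\mathbb E\,R_P(\hat z)\le\frac{256\,\bar\delta(n)}m.$$

*Both statements hold under outcome access and under probe access with $K\ge\log_2n$. The parameters are tuned using $\delta$, $G$, and either $\Delta$ or $m$.*

In expectation, the last term of Eq. 5 is at most $8\eta\sum_j2^j\delta(2^j)/q_j$. Optimizing the weights produces Eq. 3. The proof is in Appendix A.2.

The reduction makes fewer than $2n$ regression calls, with total sample size at most $n\log_2n$. Evaluating the policy at a new context replays Eq. 4. This takes at most $n$ proximal solves and $n\log_2n$ evaluations of fitted fields.

The fitted models can be misspecified, and the best model can differ from one probe law to another.

**Corollary 3 (Least squares).** *Suppose $\|\psi\|\le G$. Let $\mathcal F$ be a finite class of fields bounded by $G$, and suppose*

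$$\sup_{P\in\mathcal P}\sup_\kappa\min_{f\in\mathcal F}D_\kappa^2(f,P)\le\alpha^2.$$

*With least squares over $\mathcal F$ as the field learner, Theorem 2 holds with*

$$\bar\delta(n)=O\Big(\alpha^2+\frac{G^2\log(2|\mathcal F|)(\log n)^2}n\Big).$$

For regular problems, the logarithm can be made independent of the sample size.

**Proposition 4 (Lipschitz fields).** *Suppose $\delta(k)=V/k$ with $V\ge G^2$, every $F_P(x,\cdot)$ is $m$-strongly convex, and every $\Phi_P(x,\cdot)$ is $L$-Lipschitz for a known $L\ge m$. A restarted version then has expected regret*

$$O\Big(\frac{V\log^2(2L/m)}{mn}\Big).$$

Appendices A.3 and A.4 prove these two statements.

### 5.2 From Decisions to Fields

A single downstream problem can be easy even when the field is hard, for example if it has only one feasible point. We therefore ask what is needed to solve all downstream problems for a given cost $\phi$. Under outcome access, define

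$$\mathsf E(n)=\inf_{\text{field learners}}\ \sup_{\kappa,P}\mathbb E\,D_\kappa^2,\qquad
\mathsf R(n)=\sup_{m>0}\ \inf_{\text{decision learners}}\ \sup_{r,P}\ m\,\mathbb E\,R_P.$$

Both learners use $n$ observations. In the second expression, $r$ ranges over $m$-strongly convex downstream problems and is given to the learner. Let $\overline{\mathsf E}$ be the transform of $\mathsf E$ in Eq. 3.

**Theorem 5 (Equivalence).** *Suppose $\Omega$ has nonempty interior and the family $\{\Phi_P(x,\cdot)\}_{P,x}$ is uniformly equicontinuous on $\Omega$. Then, for $n\ge2$,*

$$\tfrac12\,\mathsf E(n)\le\mathsf R(n)\le256\,\overline{\mathsf E}(n).$$

*In particular, $\mathsf R(n)\to0$ if and only if $\mathsf E(n)\to0$. For $0<\beta<1$, $\mathsf R(n)=O(n^{-\beta})$ if and only if $\mathsf E(n)=O(n^{-\beta})$.*

No constant depends on the modulus of continuity. For the lower inequality, consider a problem that penalizes distance from a probe $T$ by $\frac m2\|z-T\|^2$. Its optimal displacement is approximately $-\Phi_P(x,T)/m$, so a good decision reveals the field. Appendix A.5 gives the details.

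## 6 Lower Bounds

### 6.1 The Exact Price under Probe Access

At the parametric rate, Theorem 2 loses a squared logarithm. Under probe access, this loss belongs to the statistical problem.

**Theorem 6 (Matching lower bound).** *There is a universal $c>0$ with the following property. Fix $n\ge2$, $K\ge1$, $G,m>0$, and a nonincreasing curve satisfying $G^2/k\le\delta(k)\le G^2$ for all $k\ge1$. There exist a Euclidean ball $\Omega$ of diameter $\Delta=2G/m$, a continuously differentiable convex cost with $\|\psi\|\le G$, and a finite model $\mathcal P$ such that:*

*(i) A field learner using one probe per observation has learning curve $\delta$.*

*(ii) Every decision learner with probe access to $n$ observations and $K$ probes per observation satisfies*

$$\sup_P\mathbb E\,R_P\ge c\,\Delta\sqrt{\bar\delta(n)}\quad\text{for }r=0,\qquad
\sup_P\mathbb E\,R_P\ge\frac{c\,\bar\delta(n)}m\quad\text{for }r=\tfrac m2\|z\|^2,$$

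*where both problems have feasible set $\Omega$. The dimension and the model depend on the chosen parameters, including $n$.*

For $K\ge\log_2n$, Theorems 2 and 6 determine the worst-case regret compatible with a given learning curve, up to universal constants.

The hard cost is a smoothed maximum of affine functions with slopes

$$\sum_{\tau\ge0}c_\tau v_{s+\tau}(x),\qquad s=1,2,\dots,$$

where the $v_t(x)$ are hidden orthonormal directions that can be discovered one per observation. A field learner needs only the directions shortly after those its probes reach, so its error is governed by the tail $\sum_{\tau>k}c_\tau^2$. A decision learner misses a gain of order $n^{-1/2}\sum_\tau c_\tau$. With $c_\tau\asymp1/(\tau+1)$, the tail is of order $1/k$ and the sum is of order $\log n$. Appendix A.6 treats general curves.

### 6.2 Comparison with a Single Predictive Distribution

Our policy combines many fits, whereas Functional-DFL and likelihood training select one distribution and act on it. An adaptation of the construction of Feldman (2016) shows that this difference matters even in a well-specified model.

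**Proposition 7 (Selecting one distribution can fail).** *For every $n$, there is a model on the unit ball in dimension $O(n)$, with $G=2$, $r=0$, and learning curve $4/k$ under outcome access, with the following property. Every rule that selects $Q\in\mathcal P$ from $n$ outcomes and plays the minimizer of $F_Q$ has worst-case expected regret at least $1/32$.*

On this model, Theorem 2 gives regret $O(\log n/\sqrt n)$. No choice of training loss, field weight, or probes gives that guarantee to a rule that selects a member of the model. The proof is in Appendix A.7.

## 7 Conclusion

For bounded convex problems, a regression guarantee for the optimality field under all probe laws yields a dimension-free decision guarantee. Under the conditions of Theorem 5, the two tasks have the same attainable rates $n^{-\beta}$ for $\beta<1$. At the parametric rate they differ by at most a squared logarithm, and under probe access that factor is necessary in the worst case.

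The lower bound uses a constructed high-dimensional model in which a full outcome would reveal the unknown parameter. Whether the squared logarithm is necessary under outcome access remains open.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Put $g_t=\Phi(z_t)$ and $a_t=g_t+h_t\in\partial F(z_t)$. Define

$$A=\sum_ta_t,\qquad A_B=\sum_{t\in B}a_t,\qquad E_B=\sum_{s\in B}\big(g_s-\widehat\Phi_B(z_s)\big).$$

Since $z_t=\tilde z_t-2\eta h_t$, convexity gives

$$\begin{aligned}
\sum_t\big(F(z_t)-F(u)\big)\le{}&\langle A,z_{\rm in}-u\rangle-\sum_{s<t}w(s,t)\langle a_s,a_t\rangle-2\eta\sum_t\langle a_t,h_t\rangle\\
&+\sum_{s<t}w(s,t)\langle a_t,g_s-\hat g_{s,t}\rangle.
\end{aligned}$$

The definition of $w$, including $w(t,t)=2\eta$, implies

$$\sum_{s<t}w(s,t)\langle a_s,a_t\rangle=\frac\eta2\|A\|^2+\frac\eta2\sum_jq_j\sum_{|B|=2^j}\|A_B\|^2-\eta\sum_t\|a_t\|^2,$$

where the inner sum covers all level-$j$ blocks. We also have

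$$\langle A,z_{\rm in}-u\rangle-\frac\eta2\|A\|^2\le\frac{\|z_{\rm in}-u\|^2}{2\eta},\qquad
\|a_t\|^2-2\langle a_t,h_t\rangle=\|g_t\|^2-\|h_t\|^2.$$

Consequently,

$$\begin{aligned}
\sum_t\big(F(z_t)-F(u)\big)\le{}&\frac{\|z_{\rm in}-u\|^2}{2\eta}+\eta\sum_t\big(\|g_t\|^2-\|h_t\|^2\big)\\
&-\frac\eta2\sum_jq_j\sum_{|B|=2^j}\|A_B\|^2+\sum_{s<t}w(s,t)\langle a_t,g_s-\hat g_{s,t}\rangle.
\end{aligned}\tag{6}$$

**Adjacent times.** Since $0<w\le2\eta$, the pair $(t-1,t)$ contributes at most

$$2\eta\|g_{t-1}\|\big(\|g_t\|+\|h_t\|\big)\le\eta\big(2\|g_{t-1}\|^2+\|g_t\|^2+\|h_t\|^2\big)$$

to the last sum. These contributions and the second term of Eq. 6 total at most $4\eta\sum_t\|g_t\|^2$.

**Separated times.** Let $t-s\ge2$. For a level $j$, put $i=\lfloor s/2^j\rfloor$ and $i'=\lfloor t/2^j\rfloor$. If these indices differ by at most one, the same holds at all higher levels. Hence $B(s,t)$ has level $j$ exactly when

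$$i'-i\ge2\quad\text{and}\quad\lfloor i'/2\rfloor-\lfloor i/2\rfloor\le1.$$

This condition depends only on $(i,i')$ and forces $i'-i\in\{2,3\}$.

The separated pairs are therefore partitioned into rectangles $B\times B'$ of blocks at a common level $j$, with $B\in\mathcal B_j$. Each block occurs at most twice in each position. On one rectangle, $B(s,t)=B$ and $w$ is constant, so its contribution is at most

$$2\eta\|A_{B'}\|\,\|E_B\|\le\frac{\eta q_j}4\|A_{B'}\|^2+\frac{4\eta}{q_j}\|E_B\|^2.$$

After summation, the first terms are absorbed by the negative block terms in Eq. 6. The remainder is at most

$$8\eta\sum_jq_j^{-1}\sum_{B\in\mathcal B_j}\|E_B\|^2.$$

Cauchy–Schwarz gives $\|E_B\|^2\le4^jD_B^2$. Dividing by $N$ proves Eq. 5. □

### A.2 Proof of Theorem 2

*Proof.* Every fit used at step $t$ is trained on observations with indices below $t$. By induction, the policy $z_t$ depends only on these observations and on the randomness of the corresponding fits. Thus $\kappa_B$ is independent of the observations used to fit $\widehat\Phi_B$. Conditioning on $\kappa_B$ gives

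$$\mathbb E\,D_B^2\le\delta(|B|),$$

where the expectation includes a fresh test context and its side data. Independence between different fits is not needed. An observation serves at most one fit per level, so $\log_2n$ probes suffice.

Let $\Lambda^2=n\bar\delta(n)$ and let $z^*$ be an optimal policy. Consider a run of any dyadic length $2\le N\le n$, with $q_j$ proportional to $\sqrt{2^j\delta(2^j)}$. Since $|\mathcal B_j|\le N/2^j$, Theorem 1 and Jensen's inequality give

$$\mathbb E\,R_P(\hat z)\le\frac{\mathbb E\|z_{\rm in}-z^*\|^2}{2\eta N}+8\eta\Lambda^2.\tag{7}$$

This also holds when the starting policy was learned from earlier observations.

For the first claim, take $N=2^J>n/2$ and $\eta=\Delta/(4\Lambda\sqrt N)$. The bound becomes $4\Delta\Lambda/\sqrt N\le6\Delta\sqrt{\bar\delta(n)}$.

For the second, we restart as in Hazan & Kale (2014). Begin at a minimizer of $r$. The field there is a subgradient of $F_P$, so the initial regret satisfies $R_0\le G^2/(2m)$.

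For $i=1,\dots,J-1$, run from the previous output on fresh observations, with $N=2^i$ and $\eta=4/(m2^i)$. This uses fewer than $2^J\le n$ observations. Let $R_i$ be the expected regret after run $i$. Strong convexity gives $\mathbb E\|z_{\rm in}-z^*\|^2\le2R_{i-1}/m$, so Eq. 7 yields

$$R_i\le\frac{R_{i-1}}4+\frac{32\Lambda^2}{m2^i}.$$

Induction gives $R_i\le64\Lambda^2/(m2^i)$. Since $2^{J-1}>n/4$, the final regret is at most $256\bar\delta(n)/m$. □

### A.3 Proof of Corollary 3

*Proof.* We recall the standard least-squares argument. Draw $T\sim\kappa(\cdot\mid X)$ and put

$$\ell_f=\|f(X,T)-\psi(Y,T)\|^2-\|\Phi_P(X,T)-\psi(Y,T)\|^2.$$

Then $\mathbb E\ell_f=D_\kappa^2(f,P)$, $|\ell_f|\le8G^2$, and $\mathbb E\ell_f^2\le16G^2\mathbb E\ell_f$. For $\lambda=1/(32G^2)$, the inequality $e^{-v}\le1-v+v^2$ on $[-1,1]$ gives

$$\mathbb Ee^{-\lambda\ell_f}\le e^{-\lambda\mathbb E\ell_f/2}.$$

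Write $\hat\ell_f$ for the average over $k$ observations. Bounding a maximum of exponentials by their sum and applying Jensen's inequality,

$$\mathbb E\max_f\big(\tfrac12\mathbb E\ell_f-\hat\ell_f\big)\le\frac{\log|\mathcal F|}{\lambda k}.$$

Also $\mathbb E\min_f\hat\ell_f\le\alpha^2$. Least squares therefore has learning curve $2\alpha^2+64G^2\log(2|\mathcal F|)/k$. Substitute this into Eq. 3. □

### A.4 Proof of Proposition 4

*Proof.* Set $\eta=m/(384L^2)$, and let $N=2^J$ be the least power of two with $N\ge16/(m\eta)$. Then $J=O(\log(2L/m))$ and $\eta\le32/(mN)$. If $n<2N$, Theorem 2 already gives the claim. Otherwise, use it on $N$ observations to obtain expected regret $R_0=O(VJ^2/(mN))$.

In run $i\ge1$, start from the previous output $z_{\rm in}$ and put $b=2^{i-1}$. Use $b$ fresh observations to estimate $\Phi_P(x,z_{\rm in}(x))$ by a vector $v(x)$ with mean squared error at most $V/b$. Add $\langle v,z\rangle$ to $r$, and subtract $v$ from the true and fitted fields. This leaves $F_P$ unchanged.

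Run Eq. 4 with $q_j=1/J$, assigning $b$ fresh observations to each step. A level-$j$ fit now has expected error at most $V/(b2^j)$. Let $R_i$ be the expected average regret of the iterates. It is finite by Theorem 1 and bounds the expected regret of the output.

For every feasible $z$,

$$\|\Phi(z)-\Phi(z^*)\|^2\le\frac{2L^2}m\big(F(z)-F(z^*)\big).$$

Passing from $\Phi(z_t)$ to $v$ through $\Phi(z^*)$ and $\Phi(z_{\rm in})$ gives

$$\frac1N\sum_t\mathbb E\|\Phi(z_t)-v\|^2\le\frac{6L^2}m(R_i+R_{i-1})+\frac{3V}b.$$

Theorem 1 therefore implies

$$R_i\le\frac{R_{i-1}}{16}+\frac{R_i+R_{i-1}}{16}+\frac{\eta(12+8J^2)V}b.$$

Hence $R_i\le R_{i-1}/4+O(VJ^2/(mN2^i))$, and induction gives $R_i=O(VJ^2/(mN2^i))$. At most $2^{i+1}N$ observations have been used after run $i$. Take the largest $i\ge0$ with $2^{i+1}N\le n$. □

### A.5 Proof of Theorem 5

*Proof.* Apply Theorem 2 with $\delta=\mathsf E+\epsilon$ and let $\epsilon\downarrow0$ to obtain the upper inequality.

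For the lower inequality, let $\omega$ be a common nondecreasing modulus of continuity, and let $\Omega$ contain the ball with center $o$ and radius $\rho>0$. Fix $0<\epsilon<1$ and $m>G/(\epsilon\rho)$. Given a probe law $\kappa$, take $T\sim\kappa(\cdot\mid X)$ as side data and define

$$T'=(1-\epsilon)T+\epsilon o,\qquad r(z)=\frac m2\|z-T'\|^2\quad(z\in\Omega).$$

The vector $\Phi_P(X,T')$ is a subgradient of $F_P$ at $T'$. Strong convexity thus gives $\|z^*-T'\|\le G/m<\epsilon\rho$, so $z^*$ is interior. A convex function with a continuous subgradient selection is differentiable at interior points. The optimality condition is therefore

$$\Phi_P(X,z^*)=m(T'-z^*).$$

Given a decision learner, define $\widehat\Phi(X,T)=m(T'-\hat z(X,T))$. Then

$$\|\widehat\Phi(X,T)-\Phi_P(X,z^*)\|^2=m^2\|\hat z-z^*\|^2\le2m\big(F_P(X,\hat z)-F_P(X,z^*)\big).$$

Since $\|z^*-T\|\le\epsilon(\Delta+\rho)$, the triangle inequality in $L^2$ gives

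$$\sqrt{\mathsf E(n)}\le\sqrt{2\mathsf R(n)}+\omega\big(\epsilon(\Delta+\rho)\big).$$

Let $\epsilon\downarrow0$. The statements about limits and rates follow from

$$\sqrt{\overline{\mathsf E}(n)}\le\frac G{\sqrt n}+\sum_{j<J}2^{(j-J)/2}\sqrt{\mathsf E(2^j)}.\qquad\square$$

### A.6 Proof of Theorem 6

*Proof.* It suffices to treat $G=m=1$ on the unit ball. The general case follows by using the curve $\delta/G^2$ and replacing $\phi(y,z)$ by $(G^2/m)\phi(y,mz/G)$. Put $J=\lfloor\log_2n\rfloor$ and $\Lambda^2=n\bar\delta(n)$.

**Coefficients.** Let $d_j=\delta(2^{j+2})$ for $0\le j<J$, and let $d_J=0$. Define

$$c_\tau=\frac1{10}\sqrt{\frac{d_j-d_{j+1}}{2^j}}\qquad\text{if }2^j\le\tau+1<2^{j+1},\quad 0\le j<J,$$

and set all later coefficients to zero. In particular, $c_\tau=0$ for $\tau>n-2$. Telescoping gives

$$\sum_{\tau\ge t}c_\tau^2\le\frac{\delta(2t+2)}{100}\qquad(t\ge0).\tag{8}$$

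Let $\Sigma=\sum_{j=2}^{J+1}\sqrt{2^j\delta(2^j)}$. Since $\delta(4)\ge1/4$, we have $\Sigma\ge1$, and hence $\Lambda\le2+\sqrt2+\Sigma\le5\Sigma$. Moreover,

$$\frac\Sigma2=\sum_{j<J}\sqrt{2^jd_j}\le\sum_{i<J}\sqrt{d_i-d_{i+1}}\sum_{j\le i}2^{j/2}\le40\sum_\tau c_\tau.$$

Thus $\Gamma=(2n)^{-1/2}\sum_\tau c_\tau$ satisfies

$$\frac{\sqrt{\bar\delta(n)}}{400\sqrt2}\le\Gamma\le1,\tag{9}$$

where the upper bound follows from Cauchy–Schwarz.

For $s=1,\dots,n+2$, put $\ell_s=\sum_{\tau=0}^{n-2}c_\tau e_{s+\tau}\in\mathbb R^{2n}$, and define

$$H(p)=\mu\log\sum_{s=1}^{n+2}\exp\Big(\frac{\langle\ell_s,p\rangle-\gamma s}\mu\Big).$$

This function is convex. Its gradient is a convex combination of the $\ell_s$, has norm at most $1/10$, and is $1/\mu$-Lipschitz.

**Parameters.** Choose positive $\gamma$, then $\mu$, then $\sigma<1/2$ and $\epsilon$ sufficiently small, and finally integers $b,M$ sufficiently large, so that

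$$2ne^{-\gamma/\mu}+\frac{4\sigma\sqrt{2n}}\mu+12n\epsilon\le\frac{\sqrt{\delta(4n)}}{10},\tag{10}$$

$$\gamma(n+2)+\mu\log(n+2)+2n\epsilon+\frac{(n+1)^2}M+\frac{nK}{b\sigma^2}\le\frac{\Gamma^2}4.\tag{11}$$

**The model.** The context is uniform on $\{1,\dots,M\}$. The parameter $\Theta$ consists of matrices $\Theta_1,\dots,\Theta_{2n}\in\{\pm1\}^{M\times b}$, with $\Theta_1$ fixed and known.

The decision has $2n$ *direction blocks* of $b$ coordinates and $2n$ *message blocks* of $2nMb$ coordinates. Let $v_t(x)$ be row $x$ of $\Theta_t$, divided by $\sqrt b$ and placed in direction block $t$. Let $\chi_t$ be the unit vector in message block $t$ obtained by listing all entries of $\Theta_1,\dots,\Theta_{\min(t+1,2n)}$, padding with zeros, and normalizing.

The outcome is $Y=(\Theta,X)$. With $p_t=\langle v_t(X),z\rangle$, define

$$\phi(Y,z)=H(p)+\epsilon\sum_{t=1}^{2n}\big(p_t^2-2\sigma^2+\sigma^2\langle\chi_t,z\rangle\big)_+^2.\tag{12}$$

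The cost is convex and continuously differentiable. On the unit ball, its second term has value at most $2n\epsilon$ and gradient norm at most $12n\epsilon$. Hence $\|\psi\|\le1/5$ by Eq. 10.

Call the $t$-th summand *gate $t$*, and call it open when it is positive. It is closed if $|p_t|\le\sigma$ and open if $|p_t|>2\sigma$. A closed gate has zero gradient. If gate $t$ is open, message block $t$ of $\psi$ is a positive multiple of $\chi_t$. An observed gradient therefore shows which gates are open and reveals their matrices.

**Proof of (i).** For $k=1$, the zero field has error at most $1=\delta(1)$. For $k\ge2$, put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$.

Probe the first $k_1$ observations according to $\kappa$. Let $S$ be the largest index of an open gate seen, with $S=0$ if there is none. The matrices up to index $\min(S+1,2n)$ are now known. On each remaining observation, probe at $v_t(X)$, where $\Theta_t$ is the last known matrix. This opens gate $t$ and reveals the next matrix. At the end, the learner knows all matrices up to

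$$U=\min(S+1+k_2,\,2n).$$

If $U=2n$, it returns the true field. This always happens for $k\ge4n$, so assume $k<4n$. If $U<2n$, it returns the gradient of $z\mapsto H(\Pi_Up)$, where $\Pi_U$ keeps the first $U$ coordinates.

Consider an independent test pair $(X,T)$ with $T\sim\kappa(\cdot\mid X)$. By exchangeability, its largest open gate exceeds $S$ with probability at most $1/(k_1+1)\le2/k$. On this event, the field error has norm at most $3/10$.

Otherwise, $|p_t|\le2\sigma$ for all $t>S$. Suppose $U<2n$ and put $p^0=\Pi_Sp$. Both $p$ and $\Pi_Up$ are within $2\sigma\sqrt{2n}$ of $p^0$. Since the $v_t(X)$ are orthonormal, the error has norm at most

$$\|(I-\Pi_U)\nabla H(p^0)\|+\frac{4\sigma\sqrt{2n}}\mu+12n\epsilon.$$

For $s\ge S+1$, we have $\langle\ell_s,p^0\rangle=0$. The indices $s\ge S+2$, if any, therefore carry total weight at most $2ne^{-\gamma/\mu}$ in $\nabla H(p^0)$. For $s\le S+1$, the vector $(I-\Pi_U)\ell_s$ contains only coefficients with $\tau>k_2$. Its norm is at most $\sqrt{\delta(k)}/10$ by Eq. 8.

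Using Eq. 10 and $\delta(4n)\le\delta(k)$, the error has norm at most $\sqrt{\delta(k)}/5$. For every $\Theta$ and $\kappa$, we conclude that

$$\mathbb E\,D_\kappa^2\le\frac{\delta(k)}{25}+\frac9{100}\cdot\frac2k\le\delta(k).$$

**Proof of (ii).** Draw $\Theta_2,\dots,\Theta_{2n}$ independently and uniformly. The $n$ training contexts and the test context are distinct except with probability at most $(n+1)^2/M$. Condition on distinct contexts and on the learner's internal randomness.

Consider an auxiliary experiment in which observation $i$ is answered using Eq. 12 with all gates $t>i$ deleted. These answers depend on $\Theta$ only through $\Theta_1,\dots,\Theta_{i+1}$ and the rows indexed by $X_i$. Consequently, the probes for observation $i$ depend only on $\Theta_1,\dots,\Theta_i$ and the rows indexed by earlier contexts.

Those probes are independent of $v_t(X_i)$ for $t>i$. Each lies in the unit ball, and the directions occupy disjoint blocks, so each satisfies

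$$\mathbb E\sum_{t>i}p_t^2\le\frac1b.$$

By Markov's inequality and a union bound, all deleted gates are closed at all probes except with probability at most $nK/(b\sigma^2)$. On that event, the auxiliary and real experiments coincide.

The auxiliary policy depends only on $\Theta_1,\dots,\Theta_{n+1}$ and the training rows. Its decision at the test context is independent of $v_t(X)$ for $t\ge n+2$, so $\mathbb E\langle\ell_{n+2},p\rangle=0$. Everywhere on the ball,

$$\phi\ge\langle\ell_{n+2},p\rangle-\gamma(n+2),\qquad|\langle\ell_{n+2},p\rangle|\le\frac1{10}.$$

Both choices of $r$ are nonnegative. Removing the conditioning, the real policy therefore has expected cost at least

$$-\gamma(n+2)-\frac{(n+1)^2}M-\frac{nK}{b\sigma^2}.$$

For $0\le\rho\le1$, the feasible decision $z=-\rho(2n)^{-1/2}\sum_tv_t(X)$ has norm $\rho$ and satisfies

$$\phi(Y,z)\le-\rho\Gamma+\mu\log(n+2)+2n\epsilon.$$

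For $r=0$, take $\rho=1$. By Eq. 11, the regret averaged over $\Theta$ is at least $\Gamma-\Gamma^2/4\ge3\Gamma/4$. For $r=\|z\|^2/2$, take $\rho=\Gamma$, which gives average regret at least $\Gamma^2/4$. In each case some $\Theta$ attains at least the average, and Eq. 9 completes the proof. □

### A.7 Proof of Proposition 7

*Proof.* There is no context. Choose a set $\mathcal W$ of $2^{n+2}$ unit vectors with pairwise inner products at most $1/2$. Normalized random sign vectors give such a set in dimension $O(n)$, by Hoeffding's inequality.

For $\theta\in\mathcal W$, an outcome is a pair $(A,v)$. The set $A$ omits $\theta$ and contains every other element of $\mathcal W$ independently with probability $1/2$. Independently, $v=\theta$ with probability $\epsilon=1/(4n)$, and $v=0$ otherwise. Define

$$\phi((A,v),z)=\sum_{w\in A}\big(\langle w,z\rangle-\tfrac78\big)_+-\langle v,z\rangle.$$

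Distinct elements of $\mathcal W$ satisfy $\|w+w'\|\le\sqrt3<7/4$, so at most one hinge is positive at any point of the unit ball. We can thus take $\|\psi\|\le2$, and the sample mean of $\psi$ has learning curve $4/k$.

Under $\theta$, the unique optimal decision is $\theta$, with cost $-\epsilon$. Every other element of $\mathcal W$ has regret at least $1/16$. A rule that selects a member of the model must therefore identify $\theta$ to avoid this regret.

Take $\theta$ uniform. The probability that some observed $v$ is nonzero is at most $1/4$. Otherwise, only the sets $A_1,\dots,A_n$ carry information. There are $2^{n|\mathcal W|}$ possible lists of sets, and each has probability at most $2^{-n(|\mathcal W|-1)}$ under any $\theta$. A rule based on them identifies $\theta$ with probability at most $2^n/|\mathcal W|=1/4$.

The total success probability is at most $1/2$, so the average regret is at least $1/32$. □
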